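\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Verts}{\mathcal V}
\newcommand{\Links}{\mathcal L}
\newcommand{\Ord}{\mathcal O}
\newcommand{\Ramps}{\mathcal R}

\title{A Parity Condition for Uniqueness of Equilibrium Flows in Acyclic Traffic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the acyclic networks in which the compartmental traffic model of Coogan and Arcak has a unique equilibrium flow for all parameter values. The model has proportional priority, first-in-first-out junctions, positive split ratios and constant input flows, which may exceed capacity. Uniqueness was known for polytrees. We show that it holds if and only if no feedback loop, formed by traffic moving downstream and congestion spilling back upstream, passes through an even number of onramps. This condition can be tested in polynomial time, and we derive it from an exact determinant criterion for fixed split ratios. When it fails, suitable parameters give two asymptotically stable equilibria, one carrying almost all of the input flow and the other almost none. Finally, we show that deciding whether a single given instance has several equilibrium flows is NP-hard.
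\end{abstract}

\section{Introduction}

When more traffic arrives at a road network than it can carry, queues grow at some entrances. It is natural to expect that the roads and the input flows determine which entrances these are and how much traffic gets through. Coogan and Arcak \cite{CA15} study this situation in a compartmental version of the Cell Transmission Model \cite{Daganzo}, extending the freeway analysis of \cite{Gomes}. They define equilibria with infinite onramp queues and prove that the equilibrium flow is unique if the input is feasible or if the network is a polytree. They also remark that uniqueness may fail when the undirected graph has cycles. Since most road networks have such cycles, we ask exactly which networks can have more than one equilibrium flow.

For acyclic networks with positive split ratios, the answer is a parity condition. Traffic from one onramp can use up the capacity of a link, and the resulting congestion can spill back to a second onramp. That onramp then sends less traffic, which relieves a third, and so on. We prove that the equilibrium flow is unique for all parameter values if and only if no such chain closes up after an even number of onramps, subject to precise disjointness requirements (Theorem \ref{thm:parity}). The networks that qualify include polytrees and networks with arbitrarily many undirected cycles. Every other network is bistable for some parameters, with an arbitrarily large ratio between the two throughputs (Theorem \ref{thm:bistable}).

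To our knowledge, the polytree condition has remained the most general graph condition for uniqueness in this model. Subsequent work has concentrated on convergence, using monotonicity \cite{LCS,SL} or mixed monotonicity on polytrees \cite{CA16}. Recently, \cite[Section 10.40.1]{Senge} reported an acyclic network that need not return to free flow under a strictly feasible input. That is a different phenomenon, since the equilibrium is then unique. For the kinematic wave model, Jin proves existence of stationary states \cite{Jin15} and analyzes their stability in a diverge--merge network \cite{Jin13}. The closest precedent for our mechanism is \cite{Corthout}, where conflicting priorities make the flows through a single intersection nonunique. Topological characterizations of uniqueness are also known for selfish routing \cite{Milchtaich}, where multiplicity comes from route choice and there is no spillback.

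Our condition is in the spirit of Thomas' rule that multiple equilibria require a positive feedback circuit \cite{Soule}, and of its refinements for reaction networks \cite{BC}. The rule itself does not answer our question, because two links entering a congested merge already form a positive circuit of the Jacobian. We use several classical tools: sign reversal and $P$-matrices \cite{GN}, the Lindstr\"om--Gessel--Viennot lemma \cite{Lindstrom,GV}, stabilization by diagonal scaling \cite{FF}, and the solution of the even cycle problem \cite{RST,McCuaig}. The last of these is used in \cite{IK}, much as it is here, to test a whole family of minors at once.

Section \ref{sec:model} recalls the model. Section \ref{sec:det} treats fixed split ratios, and Section \ref{sec:parity} derives the parity condition. We establish bistability in Section \ref{sec:bistable} and consider individual instances in Section \ref{sec:hard}.

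\section{Traffic Model}
\label{sec:model}

\subsection{Networks and routes}

A \emph{network} is a finite directed graph with junctions $\Verts$ and ordinary links $\Ord$, together with a set $\Ramps$ of onramps. Let $\Links=\Ord\cup\Ramps$. Each link $l$ has a head $\sigma(l)\in\Verts$, and each ordinary link also has a tail $\tau(l)\in\Verts$. A \emph{turn} is a pair of links $(l,k)$ with $\sigma(l)=\tau(k)$. The \emph{split ratio} $\beta_{lk}$ is the fraction of the outflow of $l$ that enters $k$. We keep the structural assumptions of \cite{CA15} throughout.

\begin{assum}
The graph is acyclic, every junction has an incoming link, and the head of every onramp has an outgoing link. The split ratios are positive on turns, vanish on all other pairs, and satisfy $\sum_k\beta_{lk}\le1$.
\end{assum}

A \emph{route} is a sequence of links $l_0,\dots,l_m$, $m\ge1$, in which $l_0$ is an onramp and consecutive links form turns. Its \emph{inner links} are $l_1,\dots,l_{m-1}$, and its \emph{weight} is the product of its split ratios. The route \emph{crosses} the junctions $\sigma(l_0),\dots,\sigma(l_{m-1})$. It does not cross the head of its last link.

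A family of routes is \emph{link-disjoint} if no link lies on two of them, and \emph{junction-disjoint} if no junction is crossed by two of them. The second property implies the first.

For $l\in\Ord$ and $r\in\Ramps$, let $M_{lr}$ be the total weight of the routes from $r$ to $l$. Complete $M$ to an $\Links\times\Ramps$ matrix by taking the identity matrix on the rows $\Ramps$. Every row of $M$ is nonzero.

\subsection{Supply, demand and dynamics}

Link $l$ has a density $\rho_l$, which lies in $[0,\rho_l^{\rm jam}]$ for $l\in\Ord$ and in $[0,\infty)$ for $l\in\Ramps$. By \emph{data} we mean a demand function $D_l$ for each link, a supply function $S_l$ for each ordinary link, and a constant input flow $d_r\ge0$ for each onramp.

\begin{assum}
\label{as:data}
Each $D_l$ is Lipschitz, bounded and nondecreasing, with $D_l(0)=0$. Each $S_l$ is Lipschitz and nonincreasing, with $S_l(\rho_l^{\rm jam})=0$.
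\end{assum}

We call the data \emph{regular} if every $S_l$ is affine and strictly decreasing and
\begin{equation}
\label{eq:regular}
D_l(\rho_l)=\frac{\rho_l}{\lambda_l}\quad(l\in\Ord),\qquad
D_r(\rho_r)=\frac{\bar D_r\,\rho_r}{\lambda_r+\rho_r}\quad(r\in\Ramps)
\end{equation}
for positive constants $\lambda_l$ and $\bar D_r$. Regular data satisfy the stricter hypotheses of \cite[Assumption 2]{CA15}. An ordinary link is \emph{triangular} with capacity $C$ if $D(\rho)=\min\{\rho,C\}$ and $S(\rho)=\min\{C,2C-\rho\}$.

Under the proportional priority, first-in-first-out rule, $\alpha^v$ is the largest $\alpha\in[0,1]$ such that $\alpha\sum_j\beta_{jk}D_j(\rho_j)\le S_k(\rho_k)$ for all links $k$ leaving $v$. The outflow of link $l$ is $f_l=\alpha^{\sigma(l)}D_l(\rho_l)$, and
\[
\dot\rho_l=F_l=\begin{cases}d_l-f_l&l\in\Ramps,\\ \sum_j\beta_{jl}f_j-f_l&l\in\Ord.\end{cases}
\]

\subsection{Equilibria}

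\begin{definition}[\cite{CA15}]
\label{def:eq}
Allow $\rho_r=\infty$ on onramps, with $D_r(\infty)=\sup D_r$. Then $\rho$ is an \emph{equilibrium} if $F_l=0$ for all $l\in\Ord$ and each onramp satisfies either $f_r=d_r$, or $f_r<d_r$ and $\rho_r=\infty$. The vector $f$ is its \emph{equilibrium flow} and $\sum_{r\in\Ramps}f_r$ is its \emph{throughput}.
\end{definition}

Existence is the subject of \cite[Proposition 5]{CA15}. By uniqueness we mean that there is at most one equilibrium flow. At an equilibrium, conservation gives $f=Mx$ with $x=(f_r)_{r\in\Ramps}$, and
\begin{enumerate}
\item[(E1)] $f_l=\alpha^{\sigma(l)}D_l(\rho_l)$ for all $l\in\Links$;
\item[(E2)] $f_l\le S_l(\rho_l)$ for all $l\in\Ord$;
\item[(E3)] if $\alpha^v<1$, then some link $k$ leaving $v$ is \emph{tight}, that is, $f_k=S_k(\rho_k)$.
\end{enumerate}
Conversely, suppose that $f=Mx$ is positive and that densities $\rho_l$ and numbers $\alpha^v\in(0,1]$ satisfy (E1)--(E3). Then the $\alpha^v$ are the ones prescribed by the junction rule, so $\rho$ is an equilibrium provided the onramp condition of Definition \ref{def:eq} holds.

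\section{Uniqueness for fixed split ratios}
\label{sec:det}

For a family $P=(P_1,\dots,P_n)$, where $P_i$ is a route from $r_i$ to $b_i$, define
\[
\Delta(P)=\det\,[M_{b_ir_j}]_{i,j=1}^n .
\]
We think of $b_i$ as a bottleneck whose congestion spills back along $P_i$ to $r_i$. The main result of this section, Theorem \ref{thm:det}, states that the signs of these determinants decide uniqueness. We use the following fact \cite{GN}: if all principal minors of a real square matrix $N$ are positive, then every real vector $s\ne0$ has an index $i$ with $s_i(Ns)_i>0$.

\begin{prop}
\label{prop:trace}
If $f\ne\tilde f$ are equilibrium flows for the same data, then there is a junction-disjoint family $P$ with $\Delta(P)\le0$ such that $f_r\ne\tilde f_r$ for every onramp $r$ of $P$.
\end{prop}

\begin{proof}
Let $\delta=\tilde f-f$. Since $\delta_l=\sum_rM_{lr}\delta_r$, some onramp has $\delta_r\ne0$. Fix equilibria $\rho,\tilde\rho$ with these flows, and put $\Verts^+=\{v:\tilde\alpha^v>\alpha^v\}$ and $\Verts^-=\{v:\tilde\alpha^v<\alpha^v\}$. By (E1) and the monotonicity of demand,
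\begin{equation}
\label{eq:star}
\delta_l>0\ \text{ and }\ \tilde\rho_l\le\rho_l\quad\Longrightarrow\quad\sigma(l)\in\Verts^+ .
\end{equation}
If $r$ is an onramp with $\delta_r>0$, then $f_r<d_r$. Hence $\rho_r=\infty$, and $\sigma(r)\in\Verts^+$.

Each $v\in\Verts^+$ has $\alpha^v<1$, so we may fix a link $k(v)$ leaving $v$ that is tight at $\rho$. If $k=k(v)$ has $\delta_k>0$, then
\[
S_k(\tilde\rho_k)\ge\tilde f_k>f_k=S_k(\rho_k).
\]
Thus $\tilde\rho_k<\rho_k$, and \eqref{eq:star} gives $\sigma(k)\in\Verts^+$.

From each onramp with $\delta_r>0$ we can therefore follow the links $k(\cdot)$, stopping at the first link $b$ with $\delta_b\le0$. This process ends by acyclicity. It produces a route that crosses only junctions of $\Verts^+$, to which we give the sign $+1$. Exchanging the two equilibria, we obtain from each onramp with $\delta_r<0$ a route of sign $-1$. It crosses only junctions of $\Verts^-$ and ends at a link with $\delta_b\ge0$.

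Two of these routes that cross a common junction have the same sign and coincide from that junction on. Hence routes with different last links cross no common junction, and routes with the same last link have the same sign. Let $b_1,\dots,b_n$ be the distinct last links, let $\Ramps_j$ be the set of onramps whose routes end in $b_j$, and let $s_j$ be their sign. Define
\[
N_{ij}=\sum_{r\in\Ramps_j}M_{b_ir}\,|\delta_r| .
\]
Then $s_i(Ns)_i=s_i\delta_{b_i}\le0$ for all $i$, so $N$ has a nonpositive principal minor, say on the index set $I$. By multilinearity in the columns, this minor is a combination with positive coefficients of the determinants $\det[M_{b_ir_j}]_{i,j\in I}$, over all choices of $r_j\in\Ramps_j$. One of these determinants is nonpositive, and the routes from the corresponding onramps form the required family.
\end{proof}

The proof uses (E1) only through \eqref{eq:star}. It therefore remains valid if (E1) is replaced by $f_l=\phi_l(\alpha^{\sigma(l)},D_l(\rho_l))$ with $\phi_l$ nondecreasing in both arguments. This includes the fixed priority merge of \cite{Daganzo}.

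We next show how to realize two prescribed flows, which we call states $A$ and $B$.

\begin{prop}
\label{prop:build}
Let $P$ be junction-disjoint, and let $x^A,x^B\in\mathbb R^{\Ramps}$ be positive vectors that differ exactly at $r_1,\dots,r_n$. Say that $P_i$ is \emph{blocked} in the state in which $x_{r_i}$ is smaller. Suppose that, for each $i$, the flow $(Mx)_{b_i}$ is at least as large in the state in which $P_i$ is blocked as in the other state. Then there are data for which $f^A=Mx^A$ and $f^B=Mx^B$ are both equilibrium flows. If all $n$ inequalities are strict, the data can be chosen regular.
\end{prop}

\begin{proof}
All flows are positive, so we can choose $\theta\in(0,1)$ with $f^A_l>2\theta f^B_l$ and $f^B_l>2\theta f^A_l$ for all $l$. In each state, put $\alpha^v=\theta$ at the junctions crossed by blocked routes and $\alpha^v=1$ elsewhere. Let $u_l=f_l/\alpha^{\sigma(l)}$, which is the demand required by (E1).

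For a link of $P_i$, write $f,u$ for its values in the state in which $P_i$ is blocked, and $f',u'$ for its values in the other state. Since $P$ is junction-disjoint, every link of $P_i$ except $b_i$ has
\begin{equation}
\label{eq:uu}
u=f/\theta>2f',\qquad u'=f' .
\end{equation}

We use the demand functions \eqref{eq:regular} with arbitrary $\lambda_l>0$, and set $d_r=\max\{x_r^A,x_r^B\}$. For $r=r_i$ take $\bar D_r=u$. For every other onramp take $\bar D_r>\max\{u_r^A,u_r^B\}$. In each state, define the densities by $D_l(\rho_l)=u_l$. The onramps of blocked routes then have $\rho_r=\infty$ and $f_r<d_r$. All other onramps have finite density and $f_r=d_r$.

Let $K$ exceed $u_l+f_l$ for all links in both states. Put $S_l(\rho_l)=\psi_l(\rho_l/\lambda_l)$, where
\[
\psi_l(z)=\begin{cases}
f+u-z&\text{if $l$ is an inner link of some $P_i$},\\
f+\kappa(u-z)&\text{if $l=b_i$ and $f>f'$},\\
\min\{f,K-z\}&\text{if $l=b_i$ and $f=f'$},\\
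K-z&\text{if $l$ lies on no $P_i$},
\end{cases}
\]
and let $\rho_l^{\rm jam}$ be the zero of $S_l$. Here $\kappa>0$ is any number small enough that $\psi_l(u')>f'$ in the second case. In the first case, $\psi_l(u')>f'$ follows from \eqref{eq:uu}.

Thus (E2) holds in both states, and in particular the densities are below the jam densities. Every ordinary link of a blocked route is tight, which gives (E3). If the inequalities in the hypothesis are strict, the third case does not occur. The data are then regular, and no other links are tight.
\end{proof}

\begin{thm}
\label{thm:det}
Fix a network and its split ratios. The equilibrium flow is unique for all data if and only if $\Delta(P)>0$ for every junction-disjoint family $P$.
\end{thm}

\begin{proof}
(if) This follows from Proposition \ref{prop:trace}.

(only if) If $\Delta(P)\le0$, the matrix $[M_{b_ir_j}]$ has a real eigenvalue $\nu\le0$ with a real eigenvector $y$. Choose positive vectors with $x^B_{r_i}-x^A_{r_i}=y_i$ that agree on all other onramps. Then $f^B_{b_i}-f^A_{b_i}=\nu y_i$, so Proposition \ref{prop:build} applies to the routes $P_i$ with $y_i\ne0$.
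\end{proof}

\section{Feedback loops and their parity}
\label{sec:parity}

\subsection{The parity condition}

\begin{definition}
The \emph{feedback graph} of a network has node set $\Links\cup\Verts$ and the following arcs:
\begin{itemize}
\item $l\to k$ for each turn $(l,k)$ (traffic moves downstream);
\item $k\to\tau(k)$ for each $k\in\Ord$ (a full link restricts its tail);
\item $\sigma(k)\to\tau(k)$ for each $k\in\Ord$ (congestion spills back);
\item $\sigma(r)\to r$ for each $r\in\Ramps$ (congestion restricts an onramp).
\end{itemize}
A \emph{loop} is a directed cycle of this graph without repeated nodes. Its \emph{order} is the number of onramps on it. The loop is \emph{even} if its order is even.
\end{definition}

By acyclicity, a loop contains both links and junctions, and it passes from junctions to links only at onramps. It therefore runs downstream from an onramp through links, then upstream through junctions to an onramp, and so on. Consequently, a loop through $r_1,\dots,r_n$, in this order, exists if and only if there are links $b_1,\dots,b_n$ and families of routes $P,Q$ such that
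\begin{equation}
\label{eq:loop}
\begin{aligned}
&P\text{ is junction-disjoint},&&P_i\text{ runs from }r_i\text{ to }b_i,\\
&Q\text{ is link-disjoint},&&Q_i\text{ runs from }r_i\text{ to }b_{i+1},
\end{aligned}
\end{equation}
with indices modulo $n$. Routes of $P$ may overlap routes of $Q$.

\begin{lemma}
\label{lem:LGV}
Let $P$ be junction-disjoint, and suppose that no even loop has all its onramps among those of $P$. Then $\Delta(P)>0$. This remains true if $M$ is formed from arbitrary nonnegative weights on the turns that are positive on the turns of $P$.
\end{lemma}

\begin{proof}
Apply the Lindstr\"om--Gessel--Viennot lemma \cite{Lindstrom,GV} to the acyclic graph whose nodes are the links and whose arcs are the turns. It states that
\[
\Delta(P)=\sum_{\pi}\operatorname{sgn}(\pi)\sum_Q\prod_i\operatorname{weight}(Q_i),
\]
where $\pi$ ranges over permutations and $Q$ over link-disjoint families with $Q_i$ running from $r_i$ to $b_{\pi(i)}$. An odd permutation has a cycle of even length, and the routes $P_i,Q_i$ indexed by that cycle would give an even loop by \eqref{eq:loop}. Hence all terms are nonnegative. The term $Q=P$ is positive.
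\end{proof}

\begin{prop}
\label{prop:even}
Consider an even loop through $r_1,\dots,r_n$, and let $\eta\in(0,1)$. Put $x_r^B=\eta$ for every onramp. Put $x^A_{r_i}=1$ for odd $i$, $x^A_{r_i}=\eta^2$ for even $i$, and $x_r^A=\eta$ for all other onramps. Then there are split ratios and regular data for which $Mx^A$ and $Mx^B$ are equilibrium flows, with $d_r=\max\{x_r^A,x_r^B\}$.
\end{prop}

\begin{proof}
Take $P,Q$ as in \eqref{eq:loop}. Give the turns of $Q$ the split ratio $1/2$ and all other turns the ratio $t$. Each link begins at most one turn of $Q$, so these ratios are admissible for small $t>0$.

At $t=0$, the only routes of nonzero weight are initial segments of the $Q_i$. Thus, as $t\to0$, the flow $(Mx)_{b_i}$ tends to a fixed positive multiple of $x_{r_{i-1}}$. Route $P_i$ is blocked in state $A$ for even $i$ and in state $B$ for odd $i$. Because $n$ is even, in both cases this is the state in which $x_{r_{i-1}}$ is strictly larger. For small $t>0$, Proposition \ref{prop:build} therefore applies with strict inequalities.
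\end{proof}

\begin{thm}
\label{thm:parity}
The equilibrium flow of a network is unique for all split ratios and all data if and only if the network has no even loop. The same is true if only regular data are allowed. The condition can be tested in time polynomial in the size of the network.
\end{thm}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:det} and Lemma \ref{lem:LGV}, and necessity from Proposition \ref{prop:even}.

For the test, subdivide once every arc of the feedback graph except the arcs $\sigma(r)\to r$. The length of a directed cycle then has the parity of the order of the corresponding loop. Whether a directed graph has a directed cycle of even length can be decided in polynomial time \cite{RST,McCuaig}.
\end{proof}

The same arguments show when the split ratios are irrelevant, and where flows must be measured to tell equilibria apart.

\begin{corollary}
\begin{enumerate}
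\item[(a)] Suppose that every junction has at most one incoming link or at most one outgoing link. If there is an even loop, then for \emph{every} choice of split ratios some data have two equilibrium flows.
\item[(b)] The flows on a set $T\subseteq\Ramps$ determine the equilibrium flow, for all split ratios and data, if and only if $T$ meets every even loop.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) In such a network, link-disjoint families are junction-disjoint. For an even loop \eqref{eq:loop} we have $\Delta(Q)=-\Delta(P)$, so the criterion of Theorem \ref{thm:det} fails.

(b) By Proposition \ref{prop:trace} and Lemma \ref{lem:LGV}, two distinct equilibrium flows differ on all onramps of some even loop. Conversely, Proposition \ref{prop:even} gives two that agree on all onramps outside any prescribed even loop.
\end{proof}

We remark that necessity in Theorem \ref{thm:parity} also holds for triangular links, as in the standard Cell Transmission Model, once each ordinary link is divided into two or more cells. Indeed, we may then end the routes in \eqref{eq:loop} at the first cell of each $b_i$, whose head is crossed by no route of $P$. In Proposition \ref{prop:build}, give each ordinary link of $P_i$ the capacity $u$, the density $2u-f$ when $P_i$ is blocked, and the density $f'$ otherwise. Give the remaining ordinary links the capacity $K$ and the densities $u_l$. Conditions (E1)--(E3) again hold in both states.

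\subsection{Examples}

\begin{example}
A network with a single onramp has no even loop. Neither has a polytree, so Theorem \ref{thm:parity} contains \cite[Proposition 6]{CA15}. To see this, send one unit of flow along the inner links of each route in \eqref{eq:loop}. The families $P$ and $Q$ have the same sources and sinks, and on a tree these determine the flow. Hence $Q$ uses only links of $P$. Since $P$ is junction-disjoint, $Q_i$ must follow $P_i$ to $b_i$, and this forces $n=1$.
\end{example}

\begin{example}
\label{ex:ladder}
Consider two parallel roads with junctions $v_0,\dots,v_{m+1}$ and $w_0,\dots,w_{m+1}$, fed by onramps at $v_0$ and $w_0$. For $1\le j\le m$, join $v_j$ and $w_j$ by one crossover, in either direction. This network has no even loop, however large $m$ is.

Indeed, let two link-disjoint routes end in $b$ and $b'$, where $\tau(b)$ has index $j$ and $\tau(b')$ has index at least $j$. Neither route takes a crossover of index less than $j$, because after the first such crossover both routes would need the same link. So they reach $v_j$ and $w_j$ on their own roads. The route that reaches $\tau(b)$ in this way is the one that ends in $b$: either $b$ is the only link leaving $\tau(b)$, or the other route cannot reach $\tau(b)$. The pairing of onramps with $b,b'$ is thus forced, which excludes \eqref{eq:loop} with $n=2$.
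\end{example}

\begin{example}
For $i$ modulo $n\ge2$, let onramp $r_i$ enter junction $v_i$, join $v_i$ to $w_i$ and to $w_{i+1}$, and let one exit link leave each $w_i$. Only the exit links are reachable from two onramps, so every loop has order $1$ or $n$, and order $n$ occurs. This ring has a unique equilibrium flow for all parameters exactly when $n$ is odd.

The case $n=2$ describes two roads with opposite crossovers at the same place, in contrast with the staggered crossovers of Example \ref{ex:ladder}. Take triangular links with capacity $4000$ on the through links, $1000$ on the crossovers and $2000$ on the exits. Let two thirds of the flow of each onramp go straight and one third cross over, with split ratio $1$ at the merges. Let $d_r=2250$ and $\sup D_r=3000$. Then
\[
x=(2250,1500),\qquad x=(1500,2250),\qquad x=(2000,2000)
\]
all give equilibrium flows. In the first, exit 1 is at capacity and $\alpha^{w_1}=1/2$. The congested crossover from $v_2$ carries $500$, which holds onramp 2 to $1500$. In the third, both crossovers are congested and $\alpha^{w_1}=\alpha^{w_2}=2/3$.
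\end{example}

\section{Bistability and ramp metering}
\label{sec:bistable}

We now show that both equilibria of Proposition \ref{prop:even} can be made stable. Asymptotic stability refers to the topology in which onramp densities range over $[0,\infty]$. In particular, the flows converge to the equilibrium flow from a nonempty open set of finite initial densities.

\begin{prop}
\label{prop:stable}
If the loop in Proposition \ref{prop:even} has the smallest order among all even loops, then $\kappa$ and the $\lambda_l$ in Proposition \ref{prop:build} can be chosen so that both equilibria are asymptotically stable.
\end{prop}

We defer the proof to the appendix.

\begin{thm}
\label{thm:bistable}
Suppose that a network has an even loop, and let $\varepsilon>0$. There are split ratios and regular data with two asymptotically stable equilibria, one with throughput greater than $(1-\varepsilon)\sum_rd_r$ and one with throughput less than $\varepsilon\sum_rd_r$.
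\end{thm}

\begin{proof}
Apply Propositions \ref{prop:even} and \ref{prop:stable} with $|\Ramps|\eta<\varepsilon$. We have $\sum_rd_r\ge1$. The throughput is at least $\sum_rd_r-|\Ramps|\eta$ in state $A$ and equals $|\Ramps|\eta$ in state $B$.
\end{proof}

Bistability does not depend on traffic leaving by offramps. Put $h_l=1$ if $\sigma(l)$ has no outgoing link, and $h_l=\sum_k\beta_{lk}h_k$ otherwise. Multiply the density, supply, demand and input of each link $l$ by $h_l$, and replace $\beta_{lk}$ by $\beta_{lk}h_k/h_l$. This leaves every $\alpha^v$ unchanged and conjugates the dynamics. In the new system, the split ratios of each link with a downstream link sum to one. The throughputs may change under this scaling.

These results bear on ramp metering. A constant metering rate $m_r$ replaces $D_r$ by $\min\{D_r,m_r\}$, which still satisfies Assumption \ref{as:data}. In a network without even loops, the equilibrium flow under every constant strategy is therefore unique, and the gain from metering is well defined.

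With an even loop, the gain may depend on history. The optimal strategy of \cite[Theorem 1]{CA15} has a throughput between that of any unmetered equilibrium and $\sum_rd_r$. For the data of Theorem \ref{thm:bistable} with $\varepsilon<1$, it improves on one stable equilibrium by a factor below $1/(1-\varepsilon)$, and on the other by a factor above $(1-\varepsilon)/\varepsilon$.

\section{Uniqueness for a single instance}
\label{sec:hard}

A network with even loops may still have a unique equilibrium flow for particular data. Unlike the condition of Theorem \ref{thm:parity}, this is hard to recognize.

\begin{prop}
For rational split ratios, triangular links with rational capacities, onramp demands $\min\{\rho_r,3\}$ and inputs $d_r=2$, it is NP-hard to decide whether there is more than one equilibrium flow.
\end{prop}

\begin{proof}
Let $N$ be an $n\times n$ matrix with rational entries in $[1,2]$. Let onramp $r_i$ enter $v_i$, let link $l_{ij}$ join $v_i$ to $w_j$ for all $i,j$, and let $b_j$ lead from $w_j$ to a junction with no outgoing link. The split ratio is $N_{ji}/(2n)$ from $r_i$ to $l_{ij}$, and $1$ from $l_{ij}$ to $b_j$. The capacities are
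\[
C_{l_{jj}}=\frac4n,\qquad C_{l_{ij}}=\frac{32}n\quad(i\ne j),\qquad C_{b_j}=\frac{2\sum_iN_{ji}-1}{2n}.
\]
Write $z_i=2-x_{r_i}$, so that $f_{b_j}=C_{b_j}-((Nz)_j-1)/(2n)$. We claim that $Mx$ is an equilibrium flow if and only if
\begin{equation}
\label{eq:LCP}
z_j\ge0,\qquad (Nz)_j\ge1,\qquad z_j\big((Nz)_j-1\big)=0\qquad\text{for all }j.
\end{equation}
For $z\ge0$, the ratio $f_l/C_l$ is at most $1/16$ on $l_{ij}$ with $i\ne j$, and at most $1/2$ on $l_{jj}$. If also $(Nz)_j=1$, then $z_j\le1$, so the ratio on $l_{jj}$ is at least $1/8$.

(only if) At an equilibrium, the inequalities in \eqref{eq:LCP} follow from $f_r\le2$ and (E2). If $\alpha^{w_j}<1$, the flow on $b_j$ equals both its supply and its demand, and hence its capacity. Then $(Nz)_j=1$, and (E1) on $l_{jj}$ gives $\alpha^{w_j}\ge1/8$. Now let $z_i>0$. Then $\alpha^{v_i}<1$, so some $l=l_{ij}$ is tight. Its flow is below capacity, so its demand is $C_l$ and $\alpha^{w_j}=f_l/C_l<1$. The bound $\alpha^{w_j}\ge1/8$ forces $j=i$, and thus $(Nz)_i=1$.

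(if) Given \eqref{eq:LCP}, all $z_j\le1$. For each $j$ with $z_j>0$, writing $l=l_{jj}$, set
\[
\rho_{r_j}=\infty,\qquad\alpha^{v_j}=x_{r_j}/3,\qquad\rho_l=2C_l-f_l,\qquad\alpha^{w_j}=f_l/C_l .
\]
Set $\alpha^v=1$ at all other junctions and $\rho_l=f_l/\alpha^{\sigma(l)}$ on all other links. The bounds above give (E1)--(E3), which proves the claim.

The map $z\mapsto z/\sum_iz_i$ is a bijection from the solutions of \eqref{eq:LCP} to the symmetric Nash equilibria of the symmetric game in which strategy $j$ costs $N_{ji}$ against strategy $i$. Its inverse is $p\mapsto p/\min_j(Np)_j$. Every symmetric two-player game has this form after an affine change of payoffs. Conitzer and Sandholm \cite{CS} construct in polynomial time, from a formula in conjunctive normal form, a symmetric game with one symmetric equilibrium for each satisfying assignment and exactly one further equilibrium, which is also symmetric. The result follows.
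\end{proof}

\section{Conclusions}

For acyclic networks with positive split ratios, we have characterized uniqueness of the equilibrium flow for all data, by determinants when the split ratios are fixed and by the parity of feedback loops when they are not. Every network with an even loop is bistable for suitable parameters. We have not addressed convergence in networks without even loops. It also remains to find the exact condition for triangular links when a road may consist of a single cell.

\appendix
\section{Proof of Proposition \ref{prop:stable}}

Let $n$ be the order of the loop. Fix a topological order of the junctions, and order the links by their heads. If some $P_i$ crosses $v$, place its incoming link first among the links with head $v$. This order does not depend on the state. We show that, in each state, the negative of the Jacobian has positive leading principal minors. We then separate the time scales of the links.

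\subsection{Linearization}

Fix state $A$ or $B$. It has $n/2$ blocked routes. Let $\Verts^*$ be the set of junctions they cross. For $v\in\Verts^*$, let $p(v)$ and $q(v)$ be the links by which the blocked route enters and leaves $v$. Let $\Links^\circ$ be the set of all links except the onramps of blocked routes.

We use the demands $u_l=D_l(\rho_l)$ as coordinates. The only tight links are the $q(v)$. Near the equilibrium we therefore have $\alpha^v=1$ for $v\notin\Verts^*$, and
\[
\alpha^v\sum_j\beta_{jq(v)}u_j=\psi_{q(v)}(u_{q(v)})\qquad(v\in\Verts^*).
\]
Thus $F$ is locally a smooth function of $u$ that does not depend on the $\lambda_l$. The dynamics are
\begin{equation}
\label{eq:udot}
\dot u_l=\lambda_l^{-1}c_lF_l(u),\qquad c_l=1\ \ (l\in\Ord),\qquad c_r=(\bar D_r-u_r)^2/\bar D_r\ \ (r\in\Ramps).
\end{equation}
At the equilibrium, $F_l=0$ and $c_l>0$ for $l\in\Links^\circ$.

Let $J=[\partial F_l/\partial u_k]_{l,k\in\Links^\circ}$ at the equilibrium. Consider a variation $y$ of $u$ that vanishes outside $\Links^\circ$, and let $a_v$ and $z_l$ be the resulting first-order variations of $\alpha^v$ and $f_l$. Then $a_v=0$ for $v\notin\Verts^*$, and
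\begin{align}
z_l&=\alpha^{\sigma(l)}y_l+u_la_{\sigma(l)}&&(l\in\Links),\label{eq:z}\\
\textstyle\sum_j\beta_{jq(v)}z_j&=-\kappa_{q(v)}y_{q(v)}&&(v\in\Verts^*),\label{eq:a}\\
(Jy)_l&=\textstyle\sum_j\beta_{jl}z_j-z_l&&(l\in\Links^\circ).\label{eq:J}
\end{align}
Here $\kappa_l=1$ on inner links and $\kappa_l=\kappa$ on last links of blocked routes.

Keep the positive numbers $\alpha^v$ and $u_l$ fixed. They do not depend on $\kappa$. Equations \eqref{eq:z}--\eqref{eq:J} then define a matrix $J$ for any $\kappa\ge0$ and any nonnegative weights $\beta$ on the turns that are positive along the blocked routes. Indeed, after substituting \eqref{eq:z} into \eqref{eq:a}, the coefficient of $a_v$ is positive. This matrix depends continuously on $\kappa$ and $\beta$.

\subsection{Leading principal minors}

\begin{lemma}
\label{lem:minors}
For $\kappa=0$ and all such weights, the leading principal minors of $-J$ are positive.
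\end{lemma}

\begin{proof}
(nonvanishing) Let $W$ be a nonempty initial segment of $\Links^\circ$, and let $w$ be the head of its last link. Suppose that $y$ is supported on $W$ and $(Jy)_l=0$ for all $l\in W$. We show that $y=0$.

Let $v\in\Verts^*$ with $v\le w$. By the choice of order, $p=p(v)$ is either the onramp of a blocked route or an inner link that belongs to $W$. In the first case $y_p=0$. In the second, \eqref{eq:a} and \eqref{eq:J} give $z_p=-y_p$. In both cases, \eqref{eq:z} yields
\begin{equation}
\label{eq:gamma}
a_v=\gamma_vz_{p(v)}\qquad\text{with }\gamma_v>0 .
\end{equation}

Let $I$ index the blocked routes with $\sigma(r_i)\le w$, and put $\xi_i=z_{r_i}$ for $i\in I$. Every link directly upstream of a link of $W$ is in $W$ or is one of these $r_i$. Hence \eqref{eq:J} gives, by induction along the order,
\begin{equation}
\label{eq:zM}
z_l=\sum_{i\in I}M_{lr_i}\xi_i\qquad\text{for }l\in W\cup\{r_i:i\in I\},
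\end{equation}
where $M$ is formed from the current weights.

For $i\in I$, let $v_i$ be the last junction crossed by $P_i$ with $v_i\le w$, and cut $P_i$ after the link $q_i=q(v_i)$. Either $q_i=b_i$, so that $\kappa_{q_i}=0$, or the head of $q_i$ comes after $w$, so that $y_{q_i}=0$. Thus \eqref{eq:a} reads
\begin{equation}
\label{eq:cut}
\sum_j\beta_{jq_i}z_j=0 .
\end{equation}
If $v_i<w$, every link entering $v_i$ is covered by \eqref{eq:zM}, and \eqref{eq:cut} becomes $\sum_{i'\in I}M_{q_ir_{i'}}\xi_{i'}=0$.

If $v_i=w$, some links $j\in\Links^\circ\setminus W$ may also enter $w$. For these, \eqref{eq:z} and \eqref{eq:gamma} give $z_j=u_j\gamma_wz_{p(w)}$. For each such $j$, add $\beta_{jq_i}u_j\gamma_w$ to the weight of the turn $(p(w),q_i)$, and set the weight of $(j,q_i)$ to zero. With $M$ formed from these new weights, \eqref{eq:cut} takes the same form as before. The other rows $q_{i'}$ of $M$ do not change, since their tails precede $w$.

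We conclude that $[M_{q_ir_{i'}}]_{i,i'\in I}\,\xi=0$ for nonnegative weights that are positive along the shortened routes. These routes are junction-disjoint, and there are fewer than $n$ of them. By the minimality of $n$, Lemma \ref{lem:LGV} shows that the matrix is nonsingular, so $\xi=0$. (This is vacuous if $I$ is empty.) Now \eqref{eq:zM}, \eqref{eq:gamma} and \eqref{eq:z} give in turn $z=0$ on $W$, $a_v=0$ for $v\le w$, and $y=0$.

(sign) The set of allowed weights is convex, and the minors do not vanish on it. It therefore suffices to check their sign when all turns outside the blocked routes have weight zero. Then \eqref{eq:a} reads $\beta_{p(v)q(v)}z_{p(v)}=-\kappa_{q(v)}y_{q(v)}$. Since $\kappa=0$, each $a_v$ depends only on the values of $y$ on inner links of blocked routes. For such an inner link $l$ with successor $k$,
\[
(Jy)_l=-y_l+\kappa_ky_k/\beta_{lk},
\]
and the last term vanishes if $k$ is a last link. For every other $l\in\Links^\circ$,
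\[
(Jy)_l=-\alpha^{\sigma(l)}y_l-u_la_{\sigma(l)} .
\]
After a simultaneous permutation of rows and columns, $-J$ is thus triangular with positive diagonal. All its principal minors are positive.
\end{proof}

\subsection{Choice of time scales}

By Lemma \ref{lem:minors} and continuity, we can fix a small $\kappa>0$ such that, in both states, $G=-\operatorname{diag}(c_l)J$ has positive leading principal minors $G_1,\dots,G_m$, where $m=|\Links^\circ|$. Put $G_0=1$. Set $\lambda_l=\mu^{-e(l)}$, where $e(l)$ is the position of $l$ in the order of $\Links$, and let $e_1<\dots<e_m$ be the positions of the links of $\Links^\circ$.

We follow the argument of Fisher and Fuller \cite{FF}. The principal minors of size $j$ of $\operatorname{diag}(\mu^{e_i})G$ sum to $\mu^{e_1+\dots+e_j}(G_j+O(\mu))$. Evaluate the characteristic polynomial at $\mu^{e_j}s$ and divide by the lowest power of $\mu$. As $\mu\to0$, the result tends to
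\[
\pm s^{m-j}(G_{j-1}s-G_j).
\]
Hence, for small $\mu>0$, there is a real eigenvalue $\mu^{e_j}(G_j/G_{j-1}+o(1))$ for each $j$. These $m$ eigenvalues are distinct and positive. We fix $\mu$ small enough for both states, so that in each of them the Jacobian of \eqref{eq:udot} on $\Links^\circ$ is Hurwitz.

It remains to include the onramps $r\notin\Links^\circ$. Near the equilibrium, $F_r=d_r-f_r$ is bounded below by a positive constant. By \eqref{eq:udot}, the quantity $g=\max_{r\notin\Links^\circ}(\bar D_r-u_r)$ is nonincreasing there, and it tends to zero along any trajectory that stays nearby. Let $V$ be a quadratic Lyapunov function for the Hurwitz Jacobian on $\Links^\circ$. Since \eqref{eq:udot} is smooth, there are constants $\omega_1,\omega_2>0$ with
\[
\dot V\le-\omega_1V+\omega_2g^2
\]
near the equilibrium. A trajectory that starts with $V$ and $g$ small therefore satisfies $V\le\max\{V(0),\omega_2g(0)^2/\omega_1\}$ for all time and stays nearby. It follows that $g\to0$, and then that $V\to0$. Both equilibria are asymptotically stable. \qed

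\end{document}
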